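# Scale-free Voltage Control of Microgrids with Time-varying Graphs: A Short Proof without Delays, and a Counterexample and a Repair with Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The main theorem of Nojavanzadeh et al. (2021) asserts that an adaptive protocol regulates a network of double-integrator generators over every uniformly connected, bounded, undirected time-varying graph, whatever the constant communication delays. This paper shows that the assertion is false, so it cannot be proved at full strength. An explicit network of seven generators, with arbitrarily small non-uniform delays, meets all the hypotheses and oscillates forever. Two corrected statements are proved for a constant reference. Without delays, regulation holds for the whole class of graphs, and it follows in a few lines from one Lyapunov function. With delays, regulation holds if links connecting all generators to the reference persist over successive intervals longer than the number of generators times the largest delay. In particular, all constant delays are tolerated when one spanning tree keeps its weights bounded away from zero.**

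## I. INTRODUCTION

Secondary voltage control of a Microgrid requires its inverter interfaced distributed generators (IIDGs) to share a reactive power demand in prescribed proportions. In a distributed implementation, the IIDGs exchange data over links that may be slow or unreliable. Nojavanzadeh, Lotfifard, Liu, Saberi and Stoorvogel [1] model each IIDG as a double integrator and give it one adaptive gain. Their protocol is scale-free, meaning that its design uses no data about the network. Their main result, [1, Theorem 1], claims regulation under general time-varying graphs and arbitrary delays at the same time.

Adaptive coupling gains were studied earlier in [2], [3]. In [2], gains attached to links are shown to tolerate arbitrary switching among connected graphs, whereas the Lyapunov function for gains attached to nodes depends on the graph. In [1] this obstacle is avoided by dividing the energy of each agent by its own gain. The delay-free part of that proof is by contradiction. It separates bounded from unbounded gains, partitions the expanded Laplacian and its inverse accordingly, and finishes with a second Lyapunov function. The same separation is still used in the recent work [4] on fixed graphs with disturbances.

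Delays are treated in [1] by a frequency-domain test for linear time-invariant systems. The closed loop is nonlinear and time-varying, so the test does not apply. This gap cannot be closed, because the theorem is false as stated.

The contributions of this paper are the following. (1) The delay-free part of [1, Theorem 1] is proved for the full class of graphs by differentiating one function and completing one square. No case distinction or matrix partition is needed. The proof also covers zero initial gains, excludes finite escape time and bounds the gains explicitly. (2) Regulation with delays is proved under an additional persistence condition on the links. (3) A closed-form counterexample shows that some additional condition is necessary.

Several ideas are borrowed. Division by the gain comes from [1]. What is added here is a pair of constant shifts that makes the resulting function nonincreasing from time zero. Comparing an adaptive loop with a high-gain loop is classical [5]. The proof with delays uses a comparison argument of Halanay type [6]. It also propagates a contraction along a spanning tree, as in the theory of first-order consensus [7], [8].

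Section II recalls the model, and Section III states the positive results. Section IV gives the counterexample, and Section V concludes. The positive results are proved in the appendices.

## II. MODEL OF THE INVERTER INTERFACED DISTRIBUTED GENERATORS

Let $\Delta Q_i$ be the change in reactive power of the $i$-th IIDG, and let $\alpha_i$ be its participation factor. The model derived in [1] for $x_i=[\Delta Q_i/\alpha_i\ \ \Delta\dot Q_i/\alpha_i]^\top$ is

$$\dot x_i=Ax_i+Bu_i,\qquad A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad i=1,\dots,N. \tag{1}$$

The reference is $x^r=[\Delta Q_{ref}\ \ 0]^\top$. As in the analysis of [1], it is constant. Put $\bar x_i=x_i-x^r$ and let $e_i$ be the first component of $\bar x_i$. *Voltage regulation* means

$$\lim_{t\to\infty}e_i(t)=0,\qquad i=1,\dots,N. \tag{2}$$

## III. DISTRIBUTED COOPERATIVE CONTROL OF THE GENERATORS

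The signal available to IIDG $i$ is

$$\bar\zeta_i(t)=\sum_{j=1}^N a_{ij}(t)\big(x_i(t)-x_j(t-\tau_{ij})\big)+\iota_i\big(x_i(t)-x^r\big). \tag{3}$$

The weights $a_{ij}=a_{ji}\ge0$ are measurable functions of time, with $a_{ii}=0$. The constant $\iota_i\in\{0,1\}$ indicates access to the reference. The constant $\tau_{ij}\ge0$ is the delay from $j$ to $i$, and $\bar\tau=\max\tau_{ij}$.

It is convenient to treat the reference as node $0$, with $a_{i0}=\iota_i$ and $\tau_{i0}=0$. The expanded Laplacian $\bar L(t)\in\mathbb R^{N\times N}$ has diagonal entries $\bar\ell_{ii}=\sum_{j=0}^Na_{ij}$ and off-diagonal entries $-a_{ij}$. Thus

$$\xi^\top\bar L(t)\xi=\sum_{i=1}^N\iota_i\xi_i^2+\sum_{1\le i<j\le N}a_{ij}(t)(\xi_i-\xi_j)^2. \tag{4}$$

**Definition 1 [1]** Let $\gamma>\beta>0$. A time-varying graph belongs to $\mathbb G_{\beta,\gamma,N}$ if $\beta I\le\bar L(t)\le\gamma I$ at all times.

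**Protocol [1]:** Fix a matrix $M>0$, and let $P>0$ solve

$$PA+A^\top P-PBB^\top P+M=0. \tag{5}$$

Each IIDG applies

$$\dot\rho_i=(B^\top P\bar\zeta_i)^2,\qquad u_i=-\rho_iB^\top P\bar\zeta_i,\qquad \rho_i(0)\ge0. \tag{6}$$

In these terms, [1, Theorem 1] claims that (6) achieves (2) for every $N$, every graph in $\mathbb G_{\beta,\gamma,N}$ and all $\tau_{ij}\ge0$.

Set $y_i=B^\top P\bar x_i$ and $v_i=B^\top P\bar\zeta_i$. Since $Ax^r=0$, the closed loop is

$$\dot{\bar x}_i=A\bar x_i-\rho_iBv_i,\qquad \dot\rho_i=v_i^2, \tag{7}$$

$$v_i(t)=\bar\ell_{ii}(t)y_i(t)-\sum_{j=1}^Na_{ij}(t)\,y_j(t-\tau_{ij}). \tag{8}$$

Write $B^\top P=[p\ \ q]$, so that $y_i=pe_i+q\dot e_i$. By (5), $A-BB^\top P$ is Hurwitz. Its characteristic polynomial is $s^2+qs+p$, and hence $p,q>0$.

The right-hand side of (7) is polynomial in the present and delayed states, with bounded measurable coefficients. Continuous initial data on $[-\bar\tau,0]$ therefore determine a unique locally absolutely continuous solution on a maximal interval, and this interval is $[0,\infty)$ if the solution is bounded [9, Ch. 2]. Relations involving derivatives are understood almost everywhere.

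**Theorem 1 (general time-varying graph, no delays)** *Consider (1), (3) and (6) with any $N$, any graph in $\mathbb G_{\beta,\gamma,N}$ and $\bar\tau=0$. Every solution exists for all $t\ge0$ and satisfies $x_i(t)\to x^r$ for all $i$. The gains converge, and*

$$\sum_{i=1}^N\big(\rho_i(\infty)-\rho_i(0)\big)\le\frac{\gamma^2}{2}\sum_{i=1}^N\bar x_i(0)^\top P\bar x_i(0)+\frac{4N\gamma^2}{\beta^3}. \tag{9}$$

*Proof:* See Appendix A.

With delays, connectivity at each instant is not enough. The next definition asks connecting links to last for some time.

**Definition 2** Let $T>0$. A time-varying graph is *$T$-persistent* if there are $\theta>0$ and times $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge T$, that have the following property. For each $k$, the links whose weights are at least $\theta$ throughout $[t_k,t_{k+1})$ connect every IIDG to node $0$.

All other weights may vary arbitrarily fast. The protocol uses neither $T$ nor $\theta$.

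**Theorem 2 (persistent graph, with delays)** *Consider (1), (3) and (6) with any $N$, any constant delays, and a graph in $\mathbb G_{\beta,\gamma,N}$ that is $T$-persistent for some $T>N\bar\tau$. Every solution exists for all $t\ge0$ and satisfies $x_i(t)\to x^r$ for all $i$. The gains converge to finite limits.*

**Corollary 1** *For a graph in $\mathbb G_{\beta,\gamma,N}$, the conclusions of Theorem 2 hold in each of the following cases.*

*(a) A fixed set of links, with weights bounded below by a positive constant, connects every IIDG to node $0$. Here the constant delays are arbitrary.*

*(b) The graph is piecewise constant, with minimal dwell-time greater than $N\bar\tau$.*

*(c) The weights are Lipschitz with constant $\Lambda$, and $N^2\Lambda\bar\tau<\beta$.*

*Proof:* See Appendix B for both statements.

Case (a) includes all fixed graphs in the class. It also includes the communication patterns of Scenarios 2 and 3 in [1]: a ring with one lossy or failed link, with or without $\pm10\%$ variation of the weights.

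## IV. A COUNTEREXAMPLE

The following test system is solved exactly, so no simulation is involved.

**Theorem 3 (failure with delays)** *Let $M>0$, $\rho_0>0$ and $\varepsilon>0$ be given. There exist $\gamma>\beta>0$, a graph in $\mathbb G_{\beta,\gamma,7}$ with continuous weights, and constant delays $\tau_{ij}\in[0,\varepsilon]$, such that (1), (3) and (6) have a solution with all $\rho_i(0)=\rho_0$ that violates (2). Hence [1, Theorem 1] is false.*

*Proof:* Choose $\omega\ge2\pi/\varepsilon$ with $q\omega>\sqrt3\,p$. Write

$$p=r\cos\sigma,\qquad q\omega=r\sin\sigma,\qquad r>0,\quad \pi/3<\sigma<\pi/2 .$$

Six IIDGs, indexed by $i$ modulo 6, form a ring. The seventh, labelled $c$, is the only one with access to the reference.

***Step 1: the trajectory.*** Let $e_c\equiv0$ and $\rho_c\equiv\rho_0$. On the ring, put $\psi_i=\omega t+i\pi/3$ and

$$e_i=\sin\psi_i,\qquad \rho_i(t)=\Big(\rho_0^3+3\omega^4\int_0^te_i(s)^2\,ds\Big)^{1/3}. \tag{10}$$

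The states are $\bar x_i=[e_i\ \ \dot e_i]^\top$, also for negative times. Then $y_c=0$ and $y_i=r\sin(\psi_i+\sigma)$. Define $m_i=\max\{0,-e_iy_i\}$. Replacing $i$ by $i+3$ changes the signs of $e_i$ and $y_i$, and leaves $m_i$ and $\rho_i$ unchanged.

***Step 2: the network.*** The links are listed below. By the symmetry just noted, both ends of a diameter assign it the same weight.

| Link | Weight | Delays |
|---|---|---|
| ring $\{i,i+1\}$ | $1$ | $\tau_{i,i+1}=\dfrac{\pi}{3\omega},\quad\tau_{i+1,i}=\dfrac{5\pi}{3\omega}$ |
| diameter $\{i,i+3\}$ | $\dfrac1{2p}\Big(\dfrac{\omega^2}{\rho_i}+m_i^2\Big)$ | $\dfrac{2\sigma}{\omega}$ in both directions |
| spoke $\{i,c\}$ | $m_ie_i^2$ | $0$ in both directions |

All delays are below $\varepsilon$. The weights are explicit functions of time that are nonnegative, continuous and bounded. So $\bar L(t)\le\gamma I$ for some $\gamma$.

Spoke $i$ has positive weight exactly when $\psi_i\in(-\sigma,0)$ modulo $\pi$. The phases are spaced by $\pi/3<\sigma$, so at every time some spoke has positive weight. Hence the form (4) is positive definite even after the diameter terms are dropped. The remaining form is continuous and periodic in $t$, so $\bar L(t)\ge\beta I$ for some $\beta>0$. The graph therefore lies in $\mathbb G_{\beta,\gamma,7}$.

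***Step 3: verification.*** The ring links contribute nothing to $v_i$, because $y_{i\pm1}(t-\tau_{i,i\pm1})=y_i(t)$. Across a diameter,

$$y_i(t)-y_{i+3}(t-2\sigma/\omega)=r\sin(\psi_i+\sigma)+r\sin(\psi_i-\sigma)=2pe_i .$$

The spoke contributes $m_ie_i^2y_i=-m_i^2e_i$. Consequently

$$v_i=\Big(\frac{\omega^2}{\rho_i}+m_i^2\Big)e_i-m_i^2e_i=\frac{\omega^2e_i}{\rho_i},\qquad v_c=\sum_{i=1}^6m_i^2e_i=0,$$

where opposite terms cancel in the last sum. By (10),

$$\ddot e_i=-\omega^2e_i=-\rho_iv_i,\qquad \dot\rho_i=\frac{\omega^4e_i^2}{\rho_i^2}=v_i^2 .$$

Thus (7) holds at all seven IIDGs, while $e_i=\sin\psi_i$ does not tend to zero. ∎

If this graph is frozen at any instant, Corollary 1(a) gives regulation with the same delays. The failure thus comes from the combination of delay and time variation. Each spoke stays active for only $\sigma/\omega<\bar\tau$ at a time, so the hypothesis of Theorem 2 is not met.

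## V. CONCLUSION

The protocol of [1] does not tolerate general time-varying graphs and arbitrary delays together. Without delays, it regulates over the whole class $\mathbb G_{\beta,\gamma,N}$, and one Lyapunov function proves this. With delays, it regulates over those graphs of the class that are $T$-persistent for some $T>N\bar\tau$.

This threshold is not claimed to be sharp. The counterexample uses continuously varying weights, so it does not refute [1, Theorem 2], which concerns switching among finitely many graphs. That statement is deduced in [1] from the false theorem. It is proved here in cases (a) and (b) of Corollary 1, and its general case remains undecided.

## APPENDIX A

*Proof of Theorem 1:* Let $R=2/\beta$ and

$$W=\sum_{i=1}^NW_i,\qquad W_i=\frac{\bar x_i^\top P\bar x_i+R^3}{\rho_i+R}. \tag{A.1}$$

By (5) and (7), the derivative of $\bar x_i^\top P\bar x_i$ is $y_i^2-\bar x_i^\top M\bar x_i-2\rho_iy_iv_i$. Put $s_i=Rv_i/(\rho_i+R)$. Differentiating $W_i$ and discarding the nonpositive term $-\bar x_i^\top P\bar x_i\,v_i^2/(\rho_i+R)^2$ gives

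$$\begin{aligned}\dot W_i&\le\frac{y_i^2-\bar x_i^\top M\bar x_i}{\rho_i+R}-2y_iv_i+\big(2y_is_i-Rs_i^2\big)\\&\le\beta y_i^2-2y_iv_i-\frac{\bar x_i^\top M\bar x_i}{\rho_i+R},\end{aligned} \tag{A.2}$$

because $2y_is_i-Rs_i^2\le y_i^2/R$ and $\rho_i\ge0$. Without delays, the vectors $y=(y_i)$ and $v=(v_i)$ satisfy $v=\bar L(t)y$. Hence $y^\top v\ge\beta|y|^2$, and

$$\dot W\le-\beta|y|^2-\sum_{i=1}^N\frac{\bar x_i^\top M\bar x_i}{\rho_i+R}. \tag{A.3}$$

Since $W\ge0$ and $|v|\le\gamma|y|$,

$$\sum_{i=1}^N\big(\rho_i(t)-\rho_i(0)\big)=\int_0^t|v|^2\le\frac{\gamma^2}{\beta}W(0).$$

So the nondecreasing gains are bounded. Then $W\le W(0)$ bounds the states, and the solution is global. Substituting $W(0)\le R^{-1}\sum_i\bar x_i(0)^\top P\bar x_i(0)+NR^2$ gives (9). Finally, $\bar x_i\in\mathcal L_2$ by (A.3), and $\dot{\bar x}_i$ is bounded by (7). Therefore $\bar x_i\to0$. ∎

**Remark 1** The same function handles a fixed graph with arbitrary constant delays, since (A.2) does not involve the network. Let $n_i$ be the $\mathcal L_2$ norm of $y_i$ on $[-\bar\tau,t]$. By (8) and the Cauchy–Schwarz inequality,

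$$\int_0^ty^\top v\ge n^\top\bar Ln-C\ge\beta\int_0^t|y|^2-C,\qquad C=\gamma\int_{-\bar\tau}^0|y|^2 .$$

So the integrated form of (A.3) holds with $W(0)+2C$ in place of $W(0)$. It follows that $y\in\mathcal L_2$, hence $v\in\mathcal L_2$, and convergence follows as before.

## APPENDIX B

*Proof of Theorem 2:* The proof bounds $|y_i|$ by a product $h_ig$. The factor $h_i$ depends only on the network, and $g$ decays. The bound $\bar\ell_{ii}\le\gamma$ is used throughout.

***Step 1: the network.*** We construct right-continuous, piecewise smooth functions $h_i:[-\bar\tau,\infty)\to[\frac12,1]$ that jump only upward, and constants $\mu,\eta>0$, such that for $t\ge0$

$$\dot h_i\ge-\mu,\qquad \bar\ell_{ii}(t)h_i(t)-\sum_{j=1}^Na_{ij}(t)h_j(t-\tau_{ij})\ge\eta. \tag{B.1}$$

By subdividing intervals and decreasing $\theta$, assume that $T\le t_{k+1}-t_k\le2T$ and $\theta\le\gamma$. Let $d_i^k\in\{1,\dots,N\}$ be the distance from $i$ to node $0$ along the links that persist on $[t_k,t_{k+1})$. Since $T>N\bar\tau$, one can choose $\mu>0$ so large that

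$$\delta:=\frac{\theta}{2\gamma}e^{-\mu\bar\tau}\le\frac12\qquad\text{satisfies}\qquad\delta^Ne^{-\mu\bar\tau}\ge\delta e^{-\mu T}.$$

Put $\phi_i^k(t)=\delta^{d_i^k}e^{\mu(t-t_{k+1})}$. Let $\phi_i=\phi_i^k$ on $[t_k,t_{k+1})$, and $\phi_i=\phi_i^0$ on $[-\bar\tau,0)$. Set $h_i=1-\phi_i$ and $\phi_0\equiv1$. Then $\frac12\le h_i\le1$ and $\dot h_i=-\mu\phi_i\ge-\mu$.

For $k\ge1$ and $s\in[t_k-\bar\tau,t_k]$,

$$\phi_i^{k-1}(s)\ge\delta^Ne^{-\mu\bar\tau}\ge\delta e^{-\mu T}\ge\phi_i^k(s).$$

Hence $h_i$ jumps only upward, and $\phi_i\ge\phi_i^k$ on all of $[t_k-\bar\tau,t_{k+1})$.

Now let $t\in[t_k,t_{k+1})$. Let $j$, possibly $0$, be the next node on a shortest persistent path from $i$ to $0$. Then

$$a_{ij}(t)\phi_j(t-\tau_{ij})\ge\theta e^{-\mu\bar\tau}\delta^{-1}\phi_i(t)=2\gamma\phi_i(t).$$

The second expression in (B.1) therefore equals

$$\sum_{j=0}^Na_{ij}(t)\phi_j(t-\tau_{ij})-\bar\ell_{ii}(t)\phi_i(t)\ge\gamma\phi_i(t)\ge\gamma\delta^Ne^{-2\mu T}=:\eta .$$

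***Step 2: high gain plus a disturbance of finite energy.*** Let $\kappa=p/q$. Choose $\lambda\in(0,\kappa/2]$ and $R>0$ with

$$\gamma(e^{\lambda\bar\tau}-1)\le\eta/2,\qquad qR\eta/2\ge\mu+\lambda+3\kappa .$$

Put $z_i=pe_i$, $K_i=q\max\{\rho_i,R\}$ and $f_i=q\max\{R-\rho_i,0\}\,v_i$. Then (7) gives

$$\dot z_i=\kappa(y_i-z_i),\qquad\dot y_i=\kappa(y_i-z_i)-K_iv_i+f_i. \tag{B.2}$$

Since $v_i^2=\dot\rho_i$, integration over the interval of existence yields

$$\int f_i^2\,dt\le q^2\int_0^R(R-\rho)^2\,d\rho<\infty .$$

Let $g$ equal a positive constant on $[-\bar\tau,0]$, and let $\dot g=-\lambda g+2\sum_j|f_j|$ for $t\ge0$. As the response of a stable filter to an $\mathcal L_2$ input, $g$ is bounded and square integrable. Moreover, $e^{\lambda t}g(t)$ is nondecreasing, so $g(t-\tau_{ij})\le e^{\lambda\bar\tau}g(t)$.

***Step 3: comparison.*** Take the initial constant so large that

$$|y_i|<h_ig,\qquad|z_i|<2g,\qquad i=1,\dots,N, \tag{B.3}$$

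on $[-\bar\tau,0]$. If (B.3) ever fails, then by right-continuity it fails at a first time $t^*>0$. Fix $i$, and put $F=h_ig-y_i$ and $G=2g-z_i$. On $[0,t^*)$, relations (8), (B.1) and (B.3) give

$$v_i\ge\bar\ell_{ii}(h_ig-F)-e^{\lambda\bar\tau}g\sum_{j=1}^Na_{ij}h_j(t-\tau_{ij})\ge\frac\eta2g-\gamma F .$$

Using (B.2), $2h_i\ge1$ and $K_i\ge qR$, we obtain

$$\dot F\ge-(\mu+\lambda+3\kappa)g+K_iv_i\ge-\gamma K_iF,$$

$$\dot G\ge(\kappa-2\lambda)g-\kappa G\ge-\kappa G .$$

The function $K_i$ is bounded on $[0,t^*]$, and $F$ jumps only upward. Hence $F(t^*)>0$ and $G(t^*)>0$. The same argument applies with the signs of $y,z,v,f$ reversed. So (B.3) holds at $t^*$, and it never fails.

By (B.3), the states are bounded and $|v_i|\le2\gamma e^{\lambda\bar\tau}g$. Thus $v_i\in\mathcal L_2$, the nondecreasing gains are bounded, and the solution is global. Finally, $g,\dot g\in\mathcal L_2$ implies $g\to0$. Therefore $y_i,z_i\to0$, that is, $\bar x_i\to0$. ∎

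*Proof of Corollary 1:* In case (a), the graph is $T$-persistent for every $T>0$.

For the other cases, apply (4) to the indicator vector of a nonempty set $S$ of IIDGs. The links leaving $S$, including those to node $0$, have total weight at least $\beta|S|$. There are at most $N|S|$ of them, so one has weight at least $\beta/N$. As $S$ is arbitrary, at each instant the links of weight at least $\beta/N$ connect every IIDG to node $0$.

In case (b), take $T$ equal to the minimal dwell-time and $\theta=\beta/N$. In case (c), choose $T>N\bar\tau$ with $\Lambda T<\beta/N$, and take $t_k=kT$ and $\theta=\beta/N-\Lambda T$. In each case Theorem 2 applies. ∎
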